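# A Central Limit Theorem for the Prokhorov Distance Between the Uniform Distribution Over the Unit Square and its Empirical Measure

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\rho_n$ be the Prokhorov distance, for the Euclidean norm, between the uniform distribution on $[0,1]^2$ and the empirical measure of $n$ independent observations from it. We prove that $\rho_n$ is asymptotically normal, with standard deviation of exact order $1/(\sqrt n\,\log n)$. The proof follows the boundaries of the extremal sets through all scales up to a correlation length, and computes their length.

## 1. Introduction

Let $P$ be the uniform distribution on $[0,1]^2$ and $P_n$ the empirical measure of $n$ independent observations with law $P$. Writing $A^\varepsilon$ for the open Euclidean $\varepsilon$-neighbourhood of $A$, we study
$$\rho_n=\inf\{\varepsilon>0: P_n(A)\le P(A^\varepsilon)+\varepsilon\ \text{ for all Borel sets } A\}.$$

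Dudley (1969) asked how fast this distance tends to zero. Massart (1988) answered up to a power of $\log n$ in every dimension $d\ge2$. He compared $\rho_n$ with the largest ratio of discrepancy to perimeter, and singled out the plane as the critical case.

*The order of magnitude.* Leighton and Shor (1989) showed that the planar minimax matching distance $W_\infty$, which dominates $\rho_n$, is of order $(\log n)^{3/4}/\sqrt n$. The same order holds for $\rho_n$ (Yukich (1989)). Cheng, Otto, Palmieri and Wachtel (2026) proved that $\sqrt n\,EW_\infty/(\log n)^{3/4}$ converges.

*The fluctuations.* For a Gaussian version of the ratio of discrepancy to perimeter, which models $\sqrt n\,W_\infty$, Cheng, Otto and Palmieri (2026) bounded the standard deviation by $C(\log\log n)(\log n)^{-1/4}$. They note that their tail bounds, if sharp, would suggest a limit of Gumbel type. To our knowledge, neither the order of the fluctuations of $\rho_n$ nor its limit law was known. We show that they are much smaller than this bound, and Gaussian.

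### Statement of the results

Dilate the sample by $\sqrt n$, and let $\mu_n$ be its counting measure on $Q_n=[0,\sqrt n]^2$. With $|\cdot|$ denoting area, put
$$F_n(r)=\max_A\big(\mu_n(A)-|A^r\cap Q_n|\big),\qquad \delta(r)=\lim_n EF_n(r)/n .$$
Thus $F_n(r)$ is the mass left unmatched when no mass may travel farther than $r$. The function $\delta$ is convex in $r^2$, and $\delta'$ denotes either one-sided derivative. We write $u\asymp v$ if $u/v$ stays between two positive constants.

**Theorem 1.** *As $n\to\infty$,*
$$\sqrt{\operatorname{Var}\rho_n}\asymp\frac1{\sqrt n\,\log n},\qquad \frac{\rho_n-E\rho_n}{\sqrt{\operatorname{Var}\rho_n}}\longrightarrow N(0,1)$$
*in distribution and with all moments. Moreover $\sqrt n\,E\rho_n=r_n+O(1/\log n)$, where $r_n$ is the solution of $\delta(r_n)=r_n/\sqrt n$.*

**Theorem 2.** (a) *As $r\to\infty$, $-\delta'(r)\asymp r^{1/3}\delta(r)$, and $\delta'(r')/\delta'(r)\to1$ whenever $r'-r=o(r^{-1/3})$.*

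(b) *If $r=r(n)\to\infty$ and $\sqrt n\,\delta(r)\to\infty$, then $EF_n(r)=n\delta(r)+O(\sqrt n)$, $\operatorname{Var}F_n(r)\asymp n$, and $F_n(r)$ is asymptotically normal.*

### Comments

The problem defining $F_n(r)$ has a correlation length $\xi\asymp1/\delta(r)$. Because of the additive $\varepsilon$ in the definition of $\rho_n$, the relevant radius has $\xi\asymp\sqrt n/r$. The square then contains about $(\log n)^{3/2}$ nearly independent blocks, which explains the Gaussian limit. There are so few blocks that a first-order estimate of $\log\xi$ is of no use. We have to control the problem up to the scale $\xi$ itself.

Part A does this. Coarse-graining of curves through winding numbers and the regularity of almost minimal curves are used in related problems by Ding and Wirth (2023), Ried and Wagner (2024), and Cheng, Otto and Palmieri (2026). The factor $1/3$ in Lemma 4 has a counterpart in the linearized model of Otto, Palmieri and Wagner (2025). Part B adapts the argument of Aizenman and Wehr (1990), with a surface tension bound as in Aizenman and Peled (2019). For the random field Ising model with fixed parameters, Chatterjee (2019) derived a central limit theorem from the decay of boundary influence.

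We use the isotropy of the norm and the independence of the observations. We do not prove that $n(\log n)^2\operatorname{Var}\rho_n$ converges.

Throughout, $r$ is large and $c,C$ are positive absolute constants.

## 2. The Unmatched Mass

Since $F_n$ is continuous and nonincreasing,
$$\{\sqrt n\,\rho_n\le r\}=\{F_n(r)\le r\sqrt n\}.\tag{2.1}$$

Let $\lambda$ be Lebesgue measure, $\mu$ a Poisson process with intensity $\lambda$, and $Z=\mu-\lambda$. For a finite point measure $\alpha$ and a measure $\beta\le\lambda$, put $F(\alpha,\beta)=\max_A(\alpha(A)-\beta(A^r))$. For a square $Q$, put
$$g(A)=\mu(A)-|A^r\cap Q|\quad(A\subset Q),\qquad F(Q)=F(Q,r)=\max g .$$
The function $g$ is supermodular, and $F(Q)$ is subadditive under partitions of $Q$. Hence $EF(Q)/|Q|$ converges to its infimum as $Q$ grows. The limit is $\delta(r)$, because $|EF(Q_n)-EF_n|\le\sqrt n$.

Let $D_x$ denote the increment caused by adding an atom at $x$. If $\alpha_1\le\alpha_2$ and $\beta_1\ge\beta_2$, then
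$$0\le D_xF(\alpha_1,\beta_1)\le D_xF(\alpha_2,\beta_2)\le1.\tag{2.2}$$
To see this, take $A_1$ optimal for $(\alpha_1+\delta_x,\beta_1)$ and $A_2$ optimal for $(\alpha_2,\beta_2)$. Then test $(\alpha_1,\beta_1)$ with $A_1\cap A_2$, and $(\alpha_2+\delta_x,\beta_2)$ with $A_1\cup A_2$.

We use Mecke's formula and the Poincaré inequality $\operatorname{Var}f\le E\int(D_xf)^2dx$ (see Last and Penrose (2017)). If $|D_xf|\le1$ and $f$ depends only on a region of area at most $\ell^2$, then (Wu (2000))
$$\Pr(|f-Ef|>t\ell)\le2\exp(-c\min(t^2,t\ell)).\tag{2.3}$$

Let $\mathcal H$ be length measure and $d_A$ the distance to $A$. Nearest-point projections are monotone maps. So sliding the points of $\{d_A=r\}$ towards their projections, until $d_A=t<r$, multiplies mutual distances by at least $t/r$. This gives a local form of an inequality of Kneser (1951):
$$\mathcal H(\{d_A=r\}\cap W)\le (r/t)\,\mathcal H(\{d_A=t\}\cap W^r).\tag{2.4}$$
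By the coarea formula, the left side is at most $C|W^r|/r$. If $A\subset W$ and $W$ is convex, $W^r$ may be replaced by $W$. Thus $|A^r\cap Q|$ is concave in $r^2$, and $F(Q,r)$, $F_n$ and $\delta$ are convex in $r^2$.

Let $S$ be the largest set of atoms maximizing $g$. The *optimal set* is $A=\{x\in Q:B(x,r)\cap Q\subset S^r\}$. For any set $A$ we write
$$U=A^r,\qquad\Sigma=\partial U .$$
For the optimal set, $-\mathcal H(\Sigma\cap Q)$ lies between the one-sided derivatives of $F(Q,\cdot)$ at $r$.

## 3. Two Estimates for the Poisson Process

For an oriented curve $\pi$, let $w_\pi$ be its winding number, an open curve being closed by its chord. Degenerate incidences are resolved by one fixed infinitesimal translation of all curves.

For independent standard normal variables $h_v$ on an $N\times N$ grid,
$$E\max_B\ \frac{\sum_{v\in B}h_v}{\#\{\text{boundary edges of }B\}}\asymp(\log N)^{3/4},$$
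and the maximum has subgaussian deviations of order one. This goes back to Leighton and Shor and to Talagrand (2014). See Ding and Wirth (2023, Theorem 1.6 and Proposition 2.2) for connected $B$, to which the general case reduces.

**Lemma 1.** *Let $\ell\ge r^5$ and $1\le k\le r^2$, and fix a square of side $2^k\ell$ divided into cells of side $\ell$.*

(a) *If $Ck^{3/4}\le t\le r^2$, then with probability at least $1-e^{-ct^2}$ every closed polygon $\pi$ in the square, with any number $m$ of sides, satisfies $|Z(w_\pi)|\le t(\operatorname{len}\pi+m\ell)$.*

(b) *If $k\ge C$, then with probability at least $1/2$ some nonempty union $B$ of cells has $Z(B)\ge ck^{3/4}\mathcal H(\partial B)$.*

*Proof.* As in Massart (1988, Lemma 2), order the cells lexicographically and apply the theorem of Komlós, Major and Tusnády (1975) to a Poisson process on the line. Outside an event of probability $e^{-r^4}$, this replaces $Z$ by a white noise on all unions of cells, with error at most $C(k+\log\ell+r^4)\le\ell$ per boundary edge. This proves (b). Applied to the level sets of $w_\pi$, it proves (a) for grid polygons.

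In general, cut the sides into pieces of length at most $\ell$, and replace each piece by a nearby grid path. Each piece contributes $O(1)$ signed triangles of diameter $O(\ell)$. Triangles form a Vapnik–Chervonenkis class, so the supremum of $|Z|$ over those near one cell has mean $O(\ell)$. Now apply (2.3) and a union bound over the cells. ∎

Put $s=r^{3/4}$. A measure $\nu$ is *uniform near $z$* if some measure on $\{(x,y):|x-y|<s\}$ has marginals at most $\nu$ and $\lambda$, with equality on $B(z,r^{12})$.

Call $z$ *regular* if $|Z(R)|\le r^{7/10}(\operatorname{diam}R+r^{7/10})$ for all axis-parallel rectangles $R\subset B(z,r^{13})$. By Bernstein's inequality, all points of a given unit square are regular with probability at least $1-\exp(-cr^{7/5})$.

**Lemma 2.** *If $z$ is regular, then $\mu$ is uniform near $z$. So is the extension of $\mu|_Q$ by reflections, for every axis-parallel square $Q\ni z$ of side at least $r^{14}$.*

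*Proof.* Both measures satisfy the rectangle bound up to a factor 4. Following Ajtai, Komlós and Tusnády (1984), bisect a square of side $10r^{12}$ repeatedly, down to sides of order $r^{7/10}\log r$. Each piecewise constant density is transported to the next by moves of length $O(r^{7/10})$. A dilation with displacements of the same order makes the initial density 1. The total displacement is $O(r^{7/10}\log r)<s$. ∎

# A. Below the Correlation Length

## 4. Interfaces and Links

A set $A$ is *saturated* if it contains every $x$ with $B(x,r)\subset U$. Then $A=U$ outside $\Sigma^r$, and there we speak of the *full* phase and the *empty* phase.

The set $A$ is a *minimizer* for $\nu$ in a disc if no change inside the disc lowers the energy $|A^r|-\nu(A)$. We also allow a *constraint*: all competitors, including $A$, must be in one prescribed phase outside a closed square $K$.

If $\nu$ is uniform near $z$, then nonempty compact sets $A,V\subset B(z,r^{12}/2)$ satisfy
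$$|A^r|-\nu(A)\ge|A^r\setminus A^s|>0,\qquad \nu(V^r)-|V|\ge|V^{r-s}\setminus V|>0.\tag{4.1}$$
With $V=U^c$ in the second inequality, this says that a small droplet of either phase inside the other has positive cost.

**Lemma 3.** *Let $r^2\le R\le r^{11}$, and let $\nu$ be uniform near $z$. Let $A$ be a saturated minimizer in $B(z,100R)$, possibly with a constraint, such that $z\in\Sigma$. Then there is a half-plane $H$ with $z\in\partial H$ such that, in $B(z,R)$, both $A$ and $U$ agree with $H$ outside an $o(R)$-neighbourhood of $\partial H$. Moreover $\mathcal H(\Sigma\cap B(z,R))\le(2+o(1))R$. The errors are uniform as $r\to\infty$.*

The proof is in the Appendix.

**Interfaces.** Suppose the conclusion of Lemma 3 holds along $\Sigma$ with $R=r^2$. Convolve $1_U$ with a smooth radial probability density, positive exactly on a disc of radius $r^2/10$, and let $\Pi$ be the set where the result exceeds $1/2$. After scaling, the convolution is $C^2$-close to that of a half-plane. So $\partial\Pi$ consists of smooth curves within $o(r^2)$ of $\Sigma$, with a tubular neighbourhood of width $r^2/10$. We call these curves *interfaces*, and orient them with $\Pi$ on the left.

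For an arc $\gamma$ of an interface, let $T(\gamma)$ be the part of the tube that projects onto $\gamma$. Put
$$v_\gamma=w_\gamma+(1_A-1_\Pi)1_{T(\gamma)},\qquad \mathcal A(\gamma)=|(U\setminus A)\cap T(\gamma)|-Z(v_\gamma).$$
If $\gamma$ is cut into arcs $\gamma_p$ at the vertices of a polygon $\pi$, then
$$\mathcal A(\gamma)=\sum\mathcal A(\gamma_p)-Z(w_\pi).\tag{4.2}$$

**Links.** Let $c_{ab}(y,x)$ be $1$ or $-1$ if the segment from $y$ to $x$ crosses $[a,b]$ towards its left or its right, and $0$ otherwise. A *link* from $a$ to $b$ is a bounded integer-valued Borel function $v$ with bounded support. Its *action* is
$$\mathcal A(v)=\int\sup_{|x-y|<r}\big(v(x)-v(y)+c_{ab}(y,x)\big)\,dy-Z(v).$$
The link $v=0$ has action at most $r|a-b|+\pi r^2$. For an arc from $a$ to $b$, the integrand for $v_\gamma$ is the indicator of $(U\setminus A)\cap T(\gamma)$, except near the two ends. Hence $\mathcal A(v_\gamma)=\mathcal A(\gamma)+O(r^4)$.

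Links $v_p$ along the sides of a polygon $\pi$ have a *concatenation* $v=\sum v_p+w_\pi$. The expressions under the supremum add, so
$$\mathcal A(v)\le\sum\mathcal A(v_p)-Z(w_\pi).\tag{4.3}$$

When $a=b$, the action is the sum of the energies of the level sets of $v$, each measured from its pure phase. A region is *stable* if all such closed links supported in it have nonnegative action. It suffices to check this for $v=\pm1_B$.

Suppose $A$ is an unconstrained minimizer for $\mu$ in a stable disc. Inside the disc, replace one or two disjoint arcs $\gamma_p$ by links $v_p$ having the same set of initial points and the same set of final points. Let $w$ be the winding number of the new chords minus the old ones. Then
$$\sum\mathcal A(\gamma_p)\le\sum\mathcal A(v_p)-Z(w)+O(r^4).\tag{4.4}$$
Indeed, the energy of $u=1_A-\sum v_{\gamma_p}+\sum v_p+w$ exceeds that of $A$ by at most the right side minus the left. The set $\{u\ge1\}$ competes with $A$, and the other level sets have nonnegative energy by stability.

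**Pinned links.** Let $\Delta_{ab}$ be the closed square with diagonal $[a,b]$, and $H$ the half-plane on the left of $[a,b]$. Put
$$d(a,b)=\min\{\mathcal A(1_A-1_H): A=H\text{ outside }\Delta_{ab}\}.$$
Inequality (2.3) applies to $d(a,b)$. Separating level sets again gives:

(4.5) If $\Delta_{ab}$ is stable, $v$ is supported in $\Delta_{ab}$, and $v+1_H\in\{0,1\}$ within $10r$ of $a$ and $b$, then $\mathcal A(v)\ge d(a,b)$.

## 5. The Effective Tension

For $j\ge j_0=\lceil5\log_2r\rceil$ put
$$\ell_j=2^j,\qquad \tau_j=Ed(a,b)/\ell_j\quad\text{where }|a-b|=\ell_j .$$
By (4.3), $\tau_j$ is nonincreasing, and $\tau_j\le r+1$. Set $\tau_j=\tau_{j_0}$ for $j<j_0$. Let $\tau_*$ be a large constant, and let $J$ be the last level with $\tau_J\ge\tau_*$ (a priori possibly infinite). For $j\le J$ put
$$t_j=\tau_j^{3/4},\qquad M_j=\lceil\log_2\tau_j\rceil .$$

A *$j$-step* is an arc running from a point $a$ to its first exit from $B(a,\ell_j)$. Every arc splits into $j$-steps and a last incomplete step. The cut points form its *$j$-polygon*.

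Fix a family $\mathcal N_j$ of oriented segments of lengths $\ell_j$ and $32\ell_j$, with $O(\tau_j^3)$ members per cell of side $\ell_j$. We require that it approximate the endpoints of every segment of either length within $\ell_j/\tau_j$. We also require that it contain the edges of $\ell_j\mathbb Z^2$ and the 32 pieces of each long member.

Let $G_j(x)$ be the event that all points of $B=B(x,10^4\ell_j)$ are regular and that, for $j_0\le i\le j$:

- every member of $\mathcal N_i$ meeting $B$ has $|d-Ed|\le t_i\ell_i$;
- every closed polygon meeting $B$, with $m$ sides and diameter at most $\tau_i^3\ell_i$, has $|Z(w_\pi)|\le t_i(\operatorname{len}\pi+m\ell_i)$.

Note that $G_j(x)\subset G_i(z)$ for $i<j$ and $|z-x|\le1000\ell_j$.

**Proposition 1.** *There are constants $C_0,\dots,C_3$ such that, if $\tau_*$ is large enough, the following hold for $j_0\le j\le J$.*

(a) $\tau_{j-M_j}-\tau_{j+5}\le C_0t_j$.

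(b) *$j-i\le C_1\tau_i^{4/3}$ for $j_0\le i\le j$, and $\Pr(G_j(x)^c)\le\exp(-c\tau_j^{7/5})$.*

*Moreover, on $G_j(x)$:*

(c) *Any $a,b\in B(x,200\ell_j)$ are joined by a link supported within $\ell_j$ of $[a,b]$, with action at most $\tau_j|a-b|+C_2t_j\ell_j$.*

(d) *If $a\in B(x,100\ell_j)$ and $|a-b|\le4\ell_j$, every link from $a$ to $b$ supported in $B(a,5\ell_j)$ has action at least $\tau_j|a-b|-C_3t_j\ell_j$.*

(e) *The disc $B(x,200\ell_j)$ is stable, and closed interfaces in it have positive action.*

*Proof.* We argue by induction on $j$. The constants $C$ in Steps 0–4 do not depend on $C_0,\dots,C_3$, and $\tau_*$ is chosen last.

*Step 0: the levels with $\ell_j\le r^{10}$.* Write the action as $\int\sup_x(v(x)+c_{ab}(y,x))\,dy-\int v\,d\mu$. Take the coupling given by uniformity, and shift its second coordinate by $r-2s$ towards the right of $[a,b]$. Coupled points remain less than $r$ apart, and $c_{ab}\ge0$ on coupled pairs. Also $c_{ab}=1$ when $y$ lies in a rectangle with sides $r-3s$ and $|a-b|-2s$. Integrating against the coupling gives
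$$\mathcal A(v)\ge(r-3s)|a-b|-2rs .$$
Since $G_j(x)$ has positive probability, $\tau_{j+5}\ge r-Cs$. Together with the link $v=0$ and (4.1), this gives (a)–(e).

Now let $\ell_j>r^{10}$ and $M=M_j$. Applying (a) repeatedly at earlier levels gives
$$\tau_{j-4M}\le\tau_j+5C_0t_j\le2\tau_j,\qquad\tau_{l-1}\le\tfrac32\tau_l\quad(l\le j).\tag{5.1}$$
By (2.3) and Lemma 1,
$$\Pr(G_j(x)^c)\le C\ell_j^2e^{-cr^{7/5}}+\sum_{i\le j}C4^{j-i}e^{-c\tau_i^{3/2}} .$$
We know that $j-i\le C_1\tau_i^{4/3}+1$, and $4/3<7/5$. This gives the probability bound in (b). From now on we work on $G_j(x)$.

*Step 1: crude links.* For $l<j$, two points of $B(x,1000\ell_j)$ at distance at most $\ell_l$ are joined by a link of action at most $C\tau_l\ell_l$, supported within $C\ell_l$ of them.

To construct it, round each point successively to the grids $\ell_k\mathbb Z^2$, $j_0\le k\le l$. Use the zero link for the first rounding. Use minimizing pinned links along $O(1)$ grid edges for each later rounding and for the final junction. By (4.3) and (5.1), the action is at most $C\sum_{k\le l}\tau_k\ell_k\le C\tau_l\ell_l$.

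*Step 2: a lower bound for arcs.* We first record a general inequality. Take a long member of $\mathcal N_l$ whose square $\Delta$ is stable. Let $a^*$ be its midpoint and $b^*$ the subdivision point $q\le4$ places further. Complete a link from $a^*$ to $b^*$, supported in $B(a^*,10\ell_l)$, by the pinned links of the other $32-q$ pieces. By (4.5),
$$\mathcal A(v)\ge q\tau_l\ell_l-32(\tau_l-\tau_{l+5}+t_l)\ell_l.\tag{5.2}$$

By (5.1) and the pigeonhole principle, some $i\in[j-2M,j-M]$ has
$$\tau_i-\tau_{i+5}\le25C_0t_j/M\le t_j .$$
Given an $i$-step, choose $a^*,b^*$ with $q=1$ within $\ell_i/\tau_i$ of its ends. Fill the two gaps by crude links, each of action at most $C\ell_i$. Then (e) at level $i$ and (5.2) show that the step has action at least $(\tau_i-Ct_j)\ell_i$.

An incomplete step has action at least $-\tau_i\ell_i$ by (d), and $\tau_i\ell_i\le2\ell_j$. Summing by (4.2) and using the polygon bound at level $i$, we find that every arc from $a$ to $b$ in $B(x,400\ell_j)$ satisfies
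$$\mathcal A(\gamma)\ge(\tau_i-Ct_j)|a-b|-C\ell_j.\tag{5.3}$$

*Step 3: proof of* (e) *and* (b). Cut a closed interface in $B(x,400\ell_j)$ at two points realizing its diameter. Its action is positive by (5.3) if the diameter is at least $\ell_j$. It is positive by (d) at level $l$ if the diameter lies in $[\ell_l,2\ell_l)$ with $j_0\le l<j$, and by (4.1) if the diameter is smaller.

Now minimize the energy with a pure phase imposed outside the square circumscribed about $B(x,200\ell_j)$. By Lemma 3, the minimum is a sum of actions of closed interfaces. This proves (e).

Suppose $j-l>C_1\tau_l^{4/3}$ for some $l$, where $C_1$ is large. By Lemma 1(b), with probability at least $1/2$ the dyadic square of side $\ell_j$ containing $x$ contains a union $B$ of $\ell_l$-cells with $Z(B)>2\tau_l\mathcal H(\partial B)$. On $G_j(x)$, adding to $1_B$ the pinned links along $\partial B$ gives a closed link of negative action. This contradicts (e), and (b) follows.

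*Step 4: proof of* (a). Take a long member $[a,b]$ of $\mathcal N_j$ near $x$. Minimize the energy among sets equal to $H$ outside $\Delta_{ab}$, and saturate the minimizer within $\Delta_{ab}$. The resulting link $v$ has action $d(a,b)+O(r^2)$. Lemma 3 applies along $\Delta_{ab}$ outside the discs of radius $1000r^2$ about $a$ and $b$.

Outside these discs, keep the closed interfaces, and the arcs along $\Delta_{ab}$ that reach distance $2000r^2$ from $\{a,b\}$. There are $O(1)$ such arcs, because distinct strands are $r^2/10$ apart. At least one runs from the disc about $a$ to the disc about $b$.

The function $v-\sum v_\gamma$ is the winding number of a cycle with $O(1)$ sides, plus a bounded function supported within $Cr^2$ of $\{a,b\}$. So (5.3) and Step 3 give $d(a,b)\ge(\tau_i-Ct_j)32\ell_j$. On $G_j(x)$ the left side is within $t_j\ell_j$ of its mean. Hence
$$\tau_{j+5}\ge\tau_i-Ct_j\ge\tau_{j-M}-Ct_j ,$$
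which is (a).

*Step 5: proof of* (c) *and* (d). Cut $[a,b]$ into pieces of length $\ell_i$, and replace them by nearby members of $\mathcal N_i$. Use crude links for the gaps and the remainder. The action is at most $(\tau_i+Ct_j)|a-b|+C\ell_j$, which gives (c) by Step 4.

For (d), use (5.2) with $l=j$ and $q=4$, choosing the long segment so that $a^*$ is near $a$ and $[a^*,b^*]$ passes near $b$. Join $a^*$ to $a$ and $b$ to $b^*$ by (c), and apply (a). ∎

By (b), $J$ is finite. By (a), $\tau_J\le2\tau_*$ and $J\ge cr^{1/4}$. We define the *correlation length*
$$\xi=\xi(r)=\ell_J .$$

**Corollary 1.** *If $Q$ has side in $[\xi,2\xi]$, then $EF(Q)\le C\xi$.*

*Proof.* Work on $G_J(x)$ with $x\in Q$. Reflect $\mu|_Q$ and the optimal set across the sides of $Q$. The reflected set is a minimizer, since the energy of any competitor is at least the sum of the energies of its restrictions to the copies of $Q$. By Lemmas 2 and 3, its interfaces in $Q$ are closed curves or arcs ending on $\partial Q$. By (4.1), none has diameter less than $\ell_{j_0}$.

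Close each arc along the shorter part of $\partial Q$. Let $l\le J$ be the largest level with $\ell_l$ at most its diameter. Cutting it at two points realizing the diameter, we see from (d) that the closed curve has action at least $(\tau_l-Ct_l)\ell_l>0$, the part on $\partial Q$ being free. Closed interfaces have positive action by (e).

Erasing an innermost curve would therefore increase $g$. So there is no interface, and $F(Q)=\max(0,Z(Q))$ on $G_J(x)$. The result follows from (2.3). ∎

## 6. The Length of an Interface

In this section $A$ is the optimal set of a square containing $B(x,10^4\ell_j)$, and $o(1)$ refers to $\tau_j\to\infty$, which forces $r\to\infty$. Put
$$\Theta_l=(r/\tau_l)^{1/3}.$$

On $G_j(x)$, no closed interface lies in $B(x,200\ell_j)$, since an innermost one could be erased. By (4.4) and Proposition 1, for $l\le j$ every arc in $B(x,100\ell_j)$ of diameter at most $2\ell_l$ satisfies
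$$\big|\mathcal A(\gamma)-\tau_l|a-b|\big|\le Ct_l\ell_l.\tag{6.1}$$

Put $l'=\max(j_0,\,l-\lfloor\tau_l^{5/4}\rfloor)$ and $\theta_l=\tau_l^{-1/8}$. Let $V_j(x)$ be the event that $G_j(x)$ holds and that, for every $l\le j$ with $\ell_l>r^{10}$ and every $z$ in an $\ell_l$-net of $B(x,10\ell_j)$:

- the bound of Lemma 1(a) holds in $B(z,10\ell_l)$, with $\ell=\ell_{l'}$ and $t=C\tau_l^{15/16}$;
- the image process $\Phi\mu$ satisfies $G_l(\Phi z)$ for each symmetric matrix $\Phi$ with eigenvalues $e^{\pm\theta_l}$ whose expanding direction lies in a fixed $\theta_l$-net.

Since $\Phi$ preserves area, $\Phi\mu$ has the law of $\mu$. The union bound used for Proposition 1(b) gives
$$\Pr(V_j(x)^c)\le\exp(-c\tau_j^{7/5}).\tag{6.2}$$

**Lemma 4.** *On $V_j(x)$, let $l\le j$, $\ell_l>r^{10}$ and $i=l'$. The $i$-polygon $\pi$ of any $l$-step starting in $B(x,5\ell_j)$ satisfies*
$$\operatorname{len}\pi=\ell_l\,(\tau_i/\tau_l)^{1/3}\,e^{O(\theta_l)}.$$

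*Proof.* Write $\theta=\theta_l$. Let the step run from $a$ to $b$, and let $\phi$ be the angle between $\pi$ and $b-a$. Note that $\ell_i/\ell_l\le2/\tau_l$.

Consider $m$ consecutive $i$-steps, running from $a'$ to $b'$. By (4.2), (6.1) at level $i$ and the polygon bound, their union has action at least $(\tau_i-Ct_i-C\tau_l^{15/16})m\ell_i$. By (6.1) at the level of its diameter, the action is at most $\tau_i|a'-b'|+Ct_im\ell_i$. Hence
$$|a'-b'|\ge(1-C\theta^{1/2})\,m\ell_i .$$
So $X=\operatorname{len}\pi/\ell_l-1$ is $O(\theta^{1/2})$. Also, on every block of consecutive sides, the unit directions have mean square deviation $O(\theta^{1/2})$ from their mean. The inequality of John and Nirenberg (1961) bounds their fourth central moment by $O(\theta)$. Therefore
$$\int_\pi(1-\cos\phi)^2=O(\theta\ell_l).\tag{6.3}$$

Next, (4.2) and (6.1) at levels $i$ and $l$ give
$$\tau_i\operatorname{len}\pi-Z(w_\pi)\le\tau_l\ell_l+Ct_i\ell_l .$$
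For the process $\Phi\mu$, concatenate along $\Phi\pi$ the links given by (c) at level $i$, and apply (d) at level $l$. This yields
$$\tau_i\operatorname{len}\Phi\pi-Z(w_\pi)\ge\tau_l|\Phi(b-a)|-Ct_i\ell_l .$$
The term $Z(w_\pi)$ is the same in both inequalities, apart from atoms lying on $\pi$. These number at most two per side and are absorbed in the error.

Subtract the two inequalities and divide by $\tau_i$, noting that $t_i/\tau_i\le\theta^2$. Choose the expanding direction nearly parallel to $b-a$, and then nearly orthogonal to it. A unit vector at angle $\phi$ is stretched by $1\pm\theta\cos2\phi+O(\theta^2)$, so
$$\int_\pi\cos2\phi=(\tau_l/\tau_i)\,\ell_l+O(\theta\ell_l).$$
Now $\cos2\phi=1-4(1-\cos\phi)+2(1-\cos\phi)^2$ and $\int_\pi\cos\phi=\ell_l$. With (6.3), we get $1-3X=\tau_l/\tau_i+O(\theta)$. Since $X^2=O(\theta)$, this is the claim. ∎

**Lemma 5.** *On $V_j(x)$, every $l$-step $\gamma$ with $l\le j$ starting in $B(x,2\ell_j)$ has*
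$$\mathcal H(\Sigma\cap T(\gamma))=(1+o(1))\,\Theta_l\ell_l .$$

*Proof.* First let $\ell_l\le r^{10}$, so that $\Theta_l=1+o(1)$. The lower bound holds because $\Sigma$ meets every normal segment of the tube. It holds also for the step taken backwards from the same point. By Lemma 3 the two lengths add up to at most $(2+o(1))\ell_l$, which gives the upper bound.

In general, apply Lemma 4 at the levels $l,l',l'',\dots$, bounding each incomplete step by its completion. The ratios of tensions telescope. By Proposition 1(b), at most $C\sigma^{4/3-5/4}$ of these levels have tension in $[\sigma,2\sigma)$. Their errors add up to $O(\sigma^{1/12-1/8})$. Summing over dyadic $\sigma\ge\tau_l$ gives a total error $O(\tau_l^{-1/24})$. ∎

Let $\psi_j$ be the rescaling to radius $\ell_j/40$ of a fixed smooth radial probability density with compact support. Put $h_j(x)=\mathcal H(\Sigma\cap B(x,\ell_j/20))$, and let $\mathcal H_\Sigma$ be length measure on $\Sigma$.

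**Proposition 2.** *If $\tau_j$ is large, then $h_j(x)\le C\Theta_j\ell_j$ on $V_j(x)$. If also $\ell_j>r^{10}$, then on $V_j(x)$*
$$\big|\psi_j*\mathcal H_\Sigma(x)-\Theta_j|\nabla\psi_j*1_U(x)|\big|\le o(1)\,\ell_j^{-2}h_j(x).$$

*Proof.* For $\ell_j\le r^{10}$ use Lemma 3. Otherwise consider the crosscuts that the interfaces make in $B(x,\ell_j)$. If $a,z,b$ lie in this order on one of them, (4.2) and (6.1) give
$$|a-z|+|z-b|\le|a-b|+o(\ell_j).$$
So each crosscut follows its chord monotonically, up to $o(\ell_j)$.

Suppose two crosscuts meet $B(x,\ell_j/10)$. Then two such crosscuts, from $a$ to $b$ and from $a'$ to $b'$, border the same complementary component. Their ends therefore occur on the circle in the order $a,b,a',b'$. Both chords pass near the centre, so
$$|a-b|+|a'-b'|\ge3.9\,\ell_j,\qquad|a-b'|+|a'-b|\le\ell_j/2 .$$
Links from $a$ to $b'$ and from $a'$ to $b$ then contradict (4.4).

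Thus in $B(x,\ell_j/20)$ either there is a single phase, or $U$ agrees with a half-plane $H$ outside an $o(\ell_j)$-neighbourhood of $\partial H$. In the second case, cut the crosscut into $l$-steps, where $j-l\to\infty$ slowly. Then $\Theta_l\sim\Theta_j$ by Proposition 1(a). By Lemma 5, after scaling, $\mathcal H_\Sigma/\Theta_j$ is weakly close to length measure on $\partial H$.

This bounds $h_j(x)$, and shows that both terms on the left equal $\Theta_j\int_{\partial H}\psi_j+o(\Theta_j/\ell_j)$. They vanish unless $\Sigma$ meets $B(x,\ell_j/40)$, and in that case $h_j(x)\ge c\Theta_j\ell_j$. ∎

# B. Beyond the Correlation Length

## 7. The Influence of the Boundary

For a square $\Lambda$, let $\Lambda_r$ be the set of its points at distance at least $r$ from $\partial\Lambda$. Put
$$F^-(\Lambda)=F(\mu|_\Lambda,\lambda),\qquad F^+(\Lambda)=F(\mu|_\Lambda,\lambda|_{\Lambda_r})-|\Lambda\setminus\Lambda_r| .$$
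Both are at most $F(\Lambda)$, and $F^-$ is superadditive. By (2.2), for $x\in\Lambda\subset Q$,
$$D_xF^-(\Lambda)\le D_xF^-(Q)\le D_xF(Q)\le D_xF^+(Q)\le D_xF^+(\Lambda).\tag{7.1}$$

If $\Lambda$ has side $\ell\ge30\xi$, tile it by equal squares of side in $[\xi,2\xi]$. Let $\Lambda^\circ$ be what remains after removing the five outer layers of tiles.

**Lemma 6.** (a) *We have $F(\Lambda)-Y\le F^\pm(\Lambda)\le F(\Lambda)$, where $Y$ depends only on $\mu$ outside $\Lambda^\circ$ and $EY\le C\ell$.*

(b) *We have $0\le EF(\Lambda)-\delta\ell^2\le C\ell$ and $\delta\asymp1/\xi$.*

(c) *Let $\ell=30\xi$ and $N=\mu(\Lambda^\circ)$. Given $N$, the expected average of $D_xF^-(\Lambda)$ over $\Lambda^\circ$ is at least $3/4$ if $N\ge EN+C\xi$. That of $D_xF^+(\Lambda)$ is at most $1/4$ if $N\le EN-C\xi$.*

*Proof.* Take a concentric square $\Lambda'$, with side a multiple of $\xi$, at distance between $2\xi$ and $3\xi$ from $\partial\Lambda$. Cut $\partial\Lambda'$ into segments of length $\xi$. Modify $\Lambda'$ by the minimizing pinned links of these segments, obtaining a set $B^-$. With the opposite orientation, modify $\Lambda\setminus\Lambda'$ to obtain $B^+$. By (4.3),
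$$g(B^-)\ge Z(\Lambda')-\textstyle\sum d,\qquad g(B^+)\ge Z(\Lambda\setminus\Lambda')-\sum d .$$
Each sum has mean at most $4\tau_J\ell\le C\ell$.

For the optimal set $A$, supermodularity gives $g(A)\le g(A\cap B^\pm)+g(A\cup B^\pm)-g(B^\pm)$. Here $g(A\cap B^-)\le F^-$ and $g(A\cup B^+)\le F^+$. If $Y_0$ is the sum of $F$ over the removed tiles, then $g(A\cup B^-)\le Z(\Lambda^\circ)+Y_0$ and $g(A\cap B^+)\le Y_0$. Corollary 1 gives (a).

Since $EF^-\le\delta\ell^2\le EF$, the first part of (b) follows. Corollary 1 also gives $\delta\le C/\xi$.

For $\ell=30\xi$, testing with $B^-$ and $B^+$ gives
$$E(F^-\mid N)\ge(N-EN-C\xi)_+,\qquad E(F^+\mid N)\ge-C\xi .$$
The first bound yields $EF^-\ge c\xi$, so $\delta\ge c/\xi$. By (2.2), both conditional means are convex in $N$. By Jensen's inequality they are at most $C\xi$ at $N=EN$. Their increments are the averages in (c), so convexity proves (c). ∎

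**Lemma 7.** *Let $\Psi(\Lambda)$ be the average of $D_xF^+(\Lambda)-D_xF^-(\Lambda)$ over $\Lambda$. Then $E\Psi(\Lambda)\to0$ as $\ell/\xi\to\infty$, uniformly in large $r$.*

*Proof.* By (7.1) it suffices to treat $\ell=2^m\xi$, and $p_m=E\Psi$ is nonincreasing in $m$. Suppose that $p_m\ge\varepsilon$ along a sequence of pairs $(r,m)$ with $m\to\infty$. By the pigeonhole principle there are $m_1<m_2\le m$ with $m_2-m_1\to\infty$ and $p_{m_1}-p_{m_2}\to0$.

At level $m_2$, the variable $\Psi$ is at most the average of $4^{m_2-m_1}$ independent copies from level $m_1$, and the difference has mean $o(1)$. Hence $\Psi\ge\varepsilon/2$ with probability tending to 1.

Fix $\kappa$, and raise the intensity in $\Lambda^\circ$ to $1+h$, where $0\le h\le\kappa/\ell$. The likelihood ratio has second moment at most $e^{\kappa^2}$, so the same event still has probability tending to 1. Therefore
$$\frac d{dh}E_h(F^+-F^-)=\int_{\Lambda^\circ}E_h(D_xF^+-D_xF^-)\,dx\ge\varepsilon\ell^2/4 .$$
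But $|E_h(F^+-F^-)|\le C\ell$ by Lemma 6(a). This is a contradiction for large $\kappa$. ∎

## 8. The Derivative of δ (Proof of Theorem 2(a))

Let $Q$ have side $L$, with $L/\xi\to\infty$ as $r\to\infty$. Write $\langle f\rangle$ for the expected average of $f$ over $Q$, and put $\varphi_r(x)=D_xF(Q,r)$.

For the optimal set, $1_A\le\varphi_r$. By Mecke's formula,
$$E\int_Q\varphi_r\le E\mu(A)=EF(Q)+E|U\cap Q| .$$
Since $U\setminus A\subset\Sigma^r$, Lemma 3 gives $\langle1_U-1_A\rangle\to0$. Hence
$$\langle|\varphi_r-1_A|\rangle+\langle|\varphi_r-1_U|\rangle\to0.\tag{8.1}$$

**Lemma 8.** *Given $\varepsilon>0$, let $\sigma$ be large enough, and then $r$ large enough. Suppose that $\delta$ is differentiable at $r$ and that $\sigma\le\tau_j\le3\sigma$. Then for all sufficiently large $Q$, the quantity $\Gamma_j=\langle|\nabla\psi_j*1_U|\rangle$ satisfies*
$$c/\xi\le\Gamma_j\le C/\ell_j,\qquad -\delta'(r)=(1+O(\varepsilon))\,\Theta_j\Gamma_j .$$

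*Proof.* The upper bound on $\Gamma_j$ is clear. For the lower bound, take two adjacent squares of side $30\xi$. By Lemma 6(c) and (7.1), the averages of $\varphi_r$ over their inner squares differ by at least $c$ in mean absolute value. Average over positions, and replace $\varphi_r$ by $1_U$ using (8.1). Then replace $1_U$ by $\psi_j*1_U$, at a cost $O(\ell_j/\xi)$, which is small for large $\sigma$. The $L^1$ Poincaré inequality on rectangles gives $\Gamma_j\ge c/\xi$.

By convexity, $E\mathcal H(\Sigma\cap Q)/|Q|\to-\delta'(r)$ as $Q$ grows. By the bound following (2.4), a boundary layer of fixed width is negligible. We now average Proposition 2, and must bound the contribution of $V_j(x)^c$.

For $i<j$, let $W_i$ be the event that $V_i$ holds on an $(\ell_i/40)$-net of $B(x,\ell_j)$, and put $W_j=V_j(x)$. On $W_i$ we have $h_j(x)\le Cr^{1/3}2^{j-i}\ell_j$. In all cases $h_j(x)\le C\ell_j^2$. Decomposing according to the largest $i$ for which $W_i$ holds, and using (6.2),
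$$E\big(h_j(x);V_j(x)^c\big)\le Cr^{1/3}\ell_j\sum_{i\le j}8^{j-i}e^{-c\tau_i^{7/5}}+C\ell_j^4e^{-cr^{7/5}} .$$
By Proposition 1(b), this is at most $r^{1/3}\ell_j\exp(-c\sigma^{7/5})$. The term $\Theta_j|\nabla\psi_j*1_U|$ is always at most $C\Theta_j/\ell_j$.

So the total contribution of $V_j(x)^c$ is at most $Cr^{1/3}\ell_j^{-1}\exp(-c\sigma^{7/5})$. Since $\xi/\ell_j\le\exp(C\sigma^{4/3})$, this is at most $\varepsilon\Theta_j\Gamma_j$. ∎

A level $j$ with $\sigma\le\tau_j\le2\sigma$ exists by Proposition 1(a). Fixing $\sigma$, we obtain
$$-\delta'(r)\asymp r^{1/3}/\xi\asymp r^{1/3}\delta(r).$$
This extends to one-sided derivatives by taking limits, and proves the first assertion of Theorem 2(a). In particular $\xi(r')\asymp\xi(r)$ when $|r'-r|\le r^{-1/3}$.

**Lemma 9.** *If $r\to\infty$, $r'-r=o(r^{-1/3})$ and $L/\xi\to\infty$, then $\langle|\varphi_r-\varphi_{r'}|\rangle\to0$.*

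*Proof.* Say $r<r'$, and let $A,A'$ be the two optimal sets. By convexity,
$$E\mathcal H(\Sigma\cap Q)\le Cr^{1/3}EF(Q,r-r^{-1/3})\le Cr^{1/3}L^2/\xi .$$
By (2.4), $Y=|(A^{r'}\setminus A^r)\cap Q|$ therefore has mean $o(L^2/\xi)$. The set $A$ is within $Y$ of optimal for the radius $r'$, and $A'$ is within $Y$ of optimal for the radius $r$.

Let $\mu'$ be an independent Poisson process of intensity $\eta/\xi$. For the radius $r'$, (2.2) gives
$$\mu'(A)-Y\le F(\mu+\mu'|_A)-F(\mu)\le\sum_{x\in\mu'\cap A}D_xF(\mu+\mu'-\delta_x).$$
For fixed $\eta$, Mecke's formula shows that $\langle1_A(1-D_xF(\mu+\mu'))\rangle\to0$.

Tile $Q$ by squares $\Lambda$ of side about $m\xi$. On each, the laws of $\mu$ and $\mu+\mu'$ are within $Cm\eta$ in total variation. By (7.1), the nonnegative function $D_xF(\mu+\mu')-D_xF(\mu)$ has expected average at most $E\Psi(\Lambda)+Cm\eta$.

Take $m$ large and then $\eta$ small. We get $\langle(1_A-\varphi_{r'})_+\rangle\to0$, and in the same way $\langle(1_{A'}-\varphi_r)_+\rangle\to0$. Conclude by (8.1). ∎

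*End of the proof of Theorem 2(a).* Let $r<r'$ be points of differentiability with $r'-r=o(r^{-1/3})$. Fix a large $\sigma$, and take $j$ with $\sigma\le\tau_j(r)\le2\sigma$. Actions increase with the radius, so $\tau_j(r')\ge\tau_j(r)$. We need the reverse inequality up to a small error.

On average over $x$, the probability that $\Sigma$ meets $B(x,\ell_j/40)$ is at least $c\ell_j\Gamma_j\ge\exp(-C\sigma^{4/3})$. So for some $x$ this happens, with positive probability, together with $V_j(x)$ for $r$ and $G_j(x)$ for $r'$.

Take a $j$-step $\gamma$ there. By Lemma 5 and (2.4), changing $r$ to $r'$ increases the action of $v_\gamma$ by at most $C(r'-r)\Theta_j\ell_j+O(r^4)=o(\ell_j)$. Comparing (6.1) for $r$ with Proposition 1(d) for $r'$ gives
$$\tau_j(r')\le(1+C\sigma^{-1/4})\,\tau_j(r).$$

Thus Lemma 8 applies to both radii with the same $j$, and the two values of $\Theta_j$ have ratio $1+O(\sigma^{-1/4})$. By Lemma 9 and (8.1), the two values of $\Gamma_j$ differ by $o(1/\ell_j)=o(1/\xi)$. Let $r\to\infty$ and then $\sigma\to\infty$. One-sided derivatives again follow by taking limits. ∎

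## 9. Proof of Theorem 2(b)

Let $Q=Q_n$ and $L=\sqrt n$. The hypothesis says that $L/\xi\to\infty$, and Lemma 6(b) gives the mean. Put
$$\bar\varphi=\langle\varphi_r\rangle,\qquad X=F(Q)-\bar\varphi\,Z(Q).$$

*The variance of $X$.* The Poincaré inequality gives $\operatorname{Var}X\le n$. For the lower bound, place $cn/\xi^2$ disjoint squares $\Lambda$ of side $30\xi$ in $Q$. The counts $N=\mu(\Lambda^\circ)$ are independent, so $\operatorname{Var}X\ge\sum\operatorname{Var}E(X\mid N)$.

We apply Lemma 6(c) and (7.1). If $\bar\varphi\le1/2$, the increments of $E(X\mid N)$ are at least $1/4$ for $N\ge EN+C\xi$. Otherwise they are at most $-1/4$ for $N\le EN-C\xi$. In both cases each term is at least $c\xi^2$. Hence $\operatorname{Var}X\asymp n$.

*Normality of $X$.* Tile $Q$ by equal squares $\Lambda$ of side $\ell$, where $\xi\ll\ell\ll L$. By (7.1), Lemma 7 and the Poincaré inequality,
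$$\operatorname{Var}\Big(X-\sum_\Lambda\big(F(\Lambda)-\bar\varphi Z(\Lambda)\big)\Big)\le nE\Psi(\Lambda)=o(n).$$
The summands are independent, with fourth central moments $O(\ell^4)$ by (2.3). So Lyapunov's theorem applies.

*Fixing the sample size.* Build $\mu|_Q$ and $\mu_n$ from one sequence of uniform points. Let $f_k$ be the value of $F$ for the first $k$ points, and $m_k$ the conditional mean of $f_{k+1}-f_k$ given these points. By (2.2), $m_k$ is nondecreasing.

At a Poisson index of mean $n$, $m_k$ is the average of $\varphi_r$ over $Q$. By the tiling above and the law of large numbers, it equals $\bar\varphi+o_P(1)$. By contiguity, the same holds at Poisson indices of means $n\pm\kappa L$, for each fixed $\kappa$. By monotonicity, it holds uniformly for $k$ between $n$ and $\mu(Q)$.

The martingale part of $f_k$ varies by $O_P(\sqrt L)$ on this range. Hence $F_n(r)=X+o_P(L)$. Both $(F_n-EF_n)/L$ and $(X-EX)/L$ have bounded fourth moments, so their difference tends to zero in mean square. This proves Theorem 2(b). ∎

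Apply the Poincaré inequality to the difference of the variables $X$ for two radii. Lemma 9 then gives, under the same hypotheses,
$$\operatorname{Var}F_n(r')\sim\operatorname{Var}F_n(r)\qquad\text{if }r'-r=o(r^{-1/3}).\tag{9.1}$$

## 10. Proof of Theorem 1

Integrating Theorem 2(a) gives $\log(1/\delta(r))\asymp r^{4/3}$. Hence $r_n^{4/3}\asymp\log n$, and
$$a_n:=-n\delta'(r_n)\asymp\sqrt n\,r_n^{4/3}\asymp\sqrt n\log n .$$

Theorem 2(b) applies throughout $|r-r_n|\le3/r_n$, where $EF_n(r)=n\delta(r)+O(\sqrt n)$. By Theorem 2(a), the difference quotients of $EF_n$ with step $1/r_n$ in this interval equal
$$-(1+o(1))a_n+O(r_n\sqrt n)=-(1+o(1))a_n .$$
By convexity in $r^2$, the function $u_n(r)=r\sqrt n-EF_n(r)$ therefore has slope $(1+o(1))a_n$, uniformly on $|r-r_n|\le2/r_n$. Since $u_n(r_n)=O(\sqrt n)$, its zero $e_n$ satisfies $e_n=r_n+O(1/\log n)$.

Put $b_n=\sqrt{\operatorname{Var}F_n(r_n)}/a_n$, so that $b_n\asymp1/\log n$. For fixed $x$ and $r=e_n+xb_n$, (2.1) gives
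$$\Pr(\sqrt n\rho_n\le r)=\Pr\big(F_n(r)-EF_n(r)\le u_n(r)\big).$$
By (9.1), $u_n(r)=(x+o(1))\sqrt{\operatorname{Var}F_n(r)}$. So Theorem 2(b) shows that $\zeta_n=(\sqrt n\rho_n-e_n)/b_n$ converges in law to $N(0,1)$.

It remains to bound the tails. Moving one observation changes $F_n(r)$ by at most 1, and $u_n$ is increasing. The bounded differences inequality therefore gives
$$\Pr(|\zeta_n|>x)\le2\exp\big(-c\min(x^2,r_n^{2/3})\big).$$
This controls all moments on $\{\sqrt n\rho_n\le2e_n\}$, where $|\zeta_n|\le Cr_n^{7/3}$. For $r\ge2e_n$ we have $u_n(r)\ge r\sqrt n/2$, so $\Pr(\sqrt n\rho_n>r)\le e^{-cr^2}$.

Thus all moments of $\zeta_n$ converge. In particular $\sqrt n\,E\rho_n=e_n+o(b_n)$ and $n\operatorname{Var}\rho_n\sim b_n^2$, which completes the proof. ∎

## Appendix

*Proof of Lemma 3.* Put $I=A^r\setminus A^s$. For a disc $W\subset B(z,100R)$, uniformity gives $\nu(A\cap W)\le|A^s\cap W|+CsR$. Hence
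$$|U\cap W|-\nu(A\cap W)\ge|I\cap W|-CsR.\tag{A.1}$$

*A density bound.* Let $y\in\Sigma\cap B(z,50R)$. Then $|I\cap B(y,r)|\ge cr^2$: consider the disc of radius $r/4$ centred halfway between $y$ and a nearest point of $\bar A$.

Every circle about $y$ with radius in $[10r,R]$ passes within $4r$ of $\Sigma$. Otherwise it has a collar in a single phase, and filling its interior with that phase lowers the energy, by (4.1). This change respects the constraint, because $K$ is convex. Consequently
$$|I\cap B(y,h)|\ge crh\qquad(r\le h\le R).\tag{A.2}$$

*An upper bound.* Compare $A$ with the set obtained by filling $B(z,40R)$ with a permitted phase. By (A.1), $|I\cap B(z,40R)|\le CrR$. So there is a disc $W$ about $z$, of radius between $20R$ and $30R$, with $|I\cap(\partial W)^{10r}|\le Cr^2$. Apart from $O(1)$ gaps of length $O(r)$, the circle $\partial W$ then consists of arcs whose $5r$-neighbourhoods are each in a single phase.

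Mark a point in each gap. Let $p$ be the least perimeter in $W$ of a set having these phases between the marked points. It is attained by a set $G$ bounded by $O(1)$ chords. Use $G$ in $W$, and $A$ outside $W$, as a competitor.

If there is a constraint, use $G\cap K$ or $G\cup(W\setminus K)$ instead of $G$. Since $K$ is convex and the gaps lie within $O(r)$ of $K$, this adds only $O(r)$ to the perimeter. By uniformity and (A.1),
$$|I\cap W|\le rp+O(r^2+sR)=rp+o(rR).$$

*Passage to the limit.* The coarea formula gives
$$|I\cap W|=\int_s^r\mathcal H(\partial A^t\cap W)\,dt .$$
The integrand is at least $p-O(r)$, because $A^t$ has the prescribed phases outside the gaps. So it equals $p+o(R)$ for all $t$ outside a set of measure $o(r)$, and the exceptional values contribute $o(rR)$.

Take any sequence of instances with $r\to\infty$, and scale by $R$. Along a subsequence the discs and the marked points converge. By compactness of sets of bounded perimeter, the sets $A^t$ converge in $L^1$. The limit does not depend on $t$, since $|I\cap W|=o(R^2)$.

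By lower semicontinuity, the limit has least perimeter for its boundary values, so it is bounded by disjoint chords. No perimeter is lost in the limit. Hence the rescaled length measures of $\partial A^t$, for non-exceptional $t$, converge weakly to length measure on these chords. So does the rescaled measure $1_I\lambda/r$.

By (A.2), the limit points of $\Sigma$ inside the disc lie on the chords, and one chord passes through $z$. No other chord meets the rescaled disc $B(z,2R)$, by the reconnection used in the proof of Proposition 2. Away from $\Sigma$ the phase is locally constant, so it is determined by the $L^1$ limit. This gives the half-plane.

Finally, apply (2.4) with a non-exceptional $t=(1-o(1))r$ to obtain the length bound. ∎
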